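# A sharp converse to the monotonic bounds in multistage mixed-binary stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Group subproblems with $k$ free scenarios and $R$ reference scenarios give lower bounds $MEGSO(k,R)$ on the optimal value of a multistage stochastic program. Maggioni, Allevi and Bertocchi proved that these bounds are nondecreasing in $k$. We determine how fast they can increase. Consider a feasible mixed-binary linear program with bounded variables on a finite scenario tree, in which no binary variable belongs to a later stage than a continuous state variable. We prove that from level $k\ge\eta$ to level $k+1$, the distance of the bound from the wait-and-see value grows by a factor of at most $k/(k+1-\eta)$. The constant $\eta$ is explicit, depends only on the numbers of state variables at each stage, and is best possible for every choice of these numbers. For linear programs with $H$ stages and one state variable per stage, $\eta=2(H-1)$. This yields a monotonic chain of upper bounds and the exact worst-case quality of $MEGSO(k,R)$. For every other pattern of binary and continuous variables, the lower bounds can stay at the wait-and-see value until the last level.

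**Keywords** Multistage stochastic programming · Group subproblems · Mixed-binary programs · Value of perfect information · Worst-case analysis · Bounds

## 1 Introduction

The scenario tree of a multistage stochastic program is often too large for the optimal value $RP$ to be computed. A common remedy is to solve the program on small groups of scenarios and to combine the results into a bound.

For two stages, this approach begins with the pairs subproblems of Birge [3], which Sandıkçı, Kong and Schaefer [16] extended to a hierarchy indexed by the group size. Multistage versions appear in [9,10,17,18]. Maggioni, Allevi and Bertocchi [10] keep $R$ reference scenarios in every group and add $k$ of the remaining $K$ scenarios. The resulting bounds $MEGSO(k,R)$ are at least the wait-and-see value $WS$, are nondecreasing in $k$, and reach $RP$ at $k=K$. The same paper obtains upper bounds $MEGS(k,R)$ by inserting the first-stage solutions of the groups into the full problem.

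Later work treats refinement chains [8,11], sampled or optimized partitions [1,15] and distributionally robust models [2]; see [12] for a survey. Multiplicative guarantees are known for a different, Lagrangian hierarchy on packing and covering problems [6]. We are not aware of a published result that limits the increase of $MEGSO(k,R)$ between levels, or that determines the share of $RP-WS$ which a level must recover.

We answer both questions for feasible mixed-binary linear programs with bounded variables. The *type* of a program lists its numbers of binary and continuous state variables, stage by stage. It is *regular* if no binary variable belongs to a later stage than a continuous state variable. Regular types cover all multistage linear programs, all programs with binary states as in [20], and all programs whose binary variables are in the first stage. To each regular type we attach an explicit integer $\eta$. Writing $G_k=MEGSO(k,R)-WS$, we prove the following.

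1. For a regular type, $(k+1-\eta)\,G_{k+1}\le k\,G_k$. Hence the lower bounds of levels $k\ge\eta$, suitably rescaled, form a nonincreasing chain of upper bounds ending at $RP$.
2. For every regular type, $\eta$ is the smallest constant with this property, even for equiprobable scenarios. If $K\ge\eta$ and the probabilities are unrestricted, the infimum of $G_k/(RP-WS)$ is exactly $\binom{k-1}{\eta-1}/\binom{K-1}{\eta-1}$.
3. For every other type, it can happen that $G_1=\dots=G_{K-1}=0<G_K$.

Two shorter results concern two-stage programs. With only two first-stage variables, $MEGS(k,R)$ can be infinite for every $k<K$. For regular two-stage types, $MEGSO(k,R)=MEGSO(k+2,R)$ with $k+2\ge\eta$ certifies that $RP$ has been reached.

Several ideas are borrowed. The inequality in item 1 is a self-bounding property in the sense of [4]. It resembles the fact that few constraints of a low-dimensional convex program are individually essential [5,7]. Our proof uses the decomposition of a nonnegative linear dependence into elementary ones [14], exact Lipschitz penalties as in [19], and shortest-path reduced costs. The new part is the exact count on a scenario tree, together with the matching examples.

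Section 2 fixes the notation. Section 3 proves the converse inequality and derives the upper bounds. Section 4 constructs the worst cases. Section 5 contains the two-stage results, and Section 6 concludes.

## 2 Preliminaries

Consider a scenario tree with $H\ge2$ stages and scenarios $s=1,\dots,S$ of probabilities $\pi_s>0$. The parent of node $\ell$ is $\ell^-$. For $\lambda\in\mathbb R^S_+$, we write $\lambda(B)$ for the total weight of a set $B$ of scenarios, and $\lambda(\ell)$ for the weight of the scenarios through $\ell$. The sum of the entries of a nonnegative vector $p$ is $|p|$. As in [10], the program is

$$
RP=\min\Big\{\sum_\ell \pi(\ell)\,c^\ell x^\ell:\ T^\ell x^{\ell^-}+W^\ell x^\ell=h^\ell,\ x^\ell\ge0\ \text{ for all }\ell\Big\},\tag{1}
$$

where the parent term is absent at the root and some variables are binary. **Throughout, (1) is feasible and the constraints of each node bound its variables.**

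The *state* at stage $t$ consists of all $d_t$ binary variables of that stage, together with the $n_t$ continuous variables that may appear in the constraints of stage $t+1$. Thus $n_H=0$. We assume $d_t+n_t\ge1$ for $t<H$, since otherwise the program separates. The list $(d_t,n_t)_{t\le H}$ is the *type*. The number of other continuous variables is unrestricted.

From now on $x^\ell=(z^\ell,y^\ell)$ denotes the state, with binary part $z^\ell$ and continuous part $y^\ell$. Minimizing over the other variables gives node $\ell$ a cost $\varphi_\ell(x^{\ell^-},x^\ell)$. This is a polyhedral convex function with bounded domain, equal to $+\infty$ outside that domain. Conversely, every such function can be modelled in (1).

For $\lambda\in\mathbb R_+^S$ let

$$
v(\lambda)=\min_x\sum_{\ell:\ \lambda(\ell)>0}\lambda(\ell)\,\varphi_\ell(x^{\ell^-},x^\ell),\qquad F(\lambda)=v(\lambda)-\sum_s\lambda_sw_s ,
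$$

where $w_s$ is the optimal value of scenario $s$ alone. Then $RP=v(\pi)$, $WS=\sum_s\pi_sw_s$ and $F\ge0$.

Fix a set $\mathscr R$ of $R$ reference scenarios, $1\le R<S$, and let $\mathscr K$ be the set of the other $K=S-R$ scenarios, called *free*. For $\Psi\subseteq\mathscr K$, let $\lambda_\Psi$ have entries $\pi_i$ for $i\in\Psi$, entries $\pi_r\,\pi(\Psi)/\pi(\mathscr K)$ for $r\in\mathscr R$, and zeros elsewhere. Up to a positive factor, $v(\lambda_\Psi)$ is the value of the group subproblem of $\Psi$, and definition (9) of [10] reads

$$
MEGSO(k,R)=\binom{K-1}{k-1}^{-1}\sum_{|\Psi|=k}v(\lambda_\Psi).
$$

Since $\sum_{|\Psi|=k}\lambda_\Psi=\binom{K-1}{k-1}\pi$, we have

$$
G_k:=MEGSO(k,R)-WS=\binom{K-1}{k-1}^{-1}\sum_{|\Psi|=k}F(\lambda_\Psi).\tag{2}
$$

**Theorem 2.1** [10, Theorem 3.1] *For fixed $R$, we have $0\le G_1\le G_2\le\dots\le G_K=RP-WS$.*

Let $\tau$ be the first stage with $n_\tau\ge1$, and let $\tau=H$ if there is none. The type is *regular* if $d_t=0$ for all $t>\tau$. For a regular type put $\kappa_t=2^{d_t}(n_t+1)$ and $\eta_H=1$, and for $t=H-1,\dots,1$ put

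$$
\eta_t=\begin{cases}\kappa_t\,\eta_{t+1}&\text{if }t\in\{1,\tau\},\\[2pt] 1+(\kappa_t-1)\,\eta_{t+1}&\text{otherwise,}\end{cases}\qquad\qquad \eta:=\eta_1 .\tag{3}
$$

The main special cases are as follows.

| Regular type | $\eta$ |
|---|---|
| Two stages | $2^{d_1}(n_1+1)$ |
| Linear, $n$ state variables per stage | $(n+1)\sum_{j=0}^{H-2}n^j$ |
| Binary states, $d$ per stage | $2^d\sum_{j=0}^{H-2}(2^d-1)^j$ |
| Either of the last two with one state variable | $2(H-1)$ |

Since $\kappa_t\ge2$ for $t<H$, definition (3) implies

$$
\eta\ge2\eta_2,\qquad \eta_2\ge\dots\ge\eta_H,\qquad \kappa_t\eta_{t+1}\le2\eta_t\quad(2\le t<H).\tag{4}
$$

## 3 Upper Bounds from the Values of Group Subproblems

In this section we bound the loss in $F$ when scenarios lose weight, and we deduce a converse to Theorem 2.1.

### 3.1 Stability under removal of scenarios

Call a function $g:[0,1]^I\to\mathbb R_+$ *$\beta$-stable* if there is $p\in\mathbb R^I_+$ with

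$$
|p|\le\beta\,g(0)\qquad\text{and}\qquad g(\delta)\ge g(0)-p\cdot\delta\quad\text{for all }\delta .
$$

Put $e=p/g(0)$, or $e=0$ if $g(0)=0$. Then $|e|\le\beta$, and since $g\ge0$,

$$
g(\delta)\ge L-L\,e\cdot\delta\qquad\text{for all }L\in[0,g(0)].\tag{5}
$$

It follows that the minimum of $N$ functions that are $\beta$-stable is $N\beta$-stable. Indeed, apply (5) to each of them with $L$ equal to the minimum at $\delta=0$, and add the vectors $Le$.

**Lemma 3.1** *Let the type be regular with $\tau<H$, and consider the subtree rooted at a node of stage $\tau$. Let $f_j$, $j\in I$, be finitely many nonnegative, real-valued, polyhedral convex functions. Suppose that each $f_j$ is assigned to an edge $(\ell^-,\ell)$ of the subtree and depends only on $(y^{\ell^-},y^\ell)$. Then*

$$
g(\delta)=\min_y\sum_{j\in I}(1-\delta_j)f_j(y)
$$

*is $(n_\tau+1)\eta_{\tau+1}$-stable.*

*Proof* Let $y^*$ be optimal for $\delta=0$, and put $b_j=f_j(y^*)\ge0$. Choose subgradients $\gamma_j\in\partial f_j(y^*)$ with $\sum_j\gamma_j=0$. The all-ones vector lies in the pointed cone $\{\mu\ge0:\sum_j\mu_j\gamma_j=0\}$. It is therefore a sum of vectors $\mu^C$ on extreme rays, where $C$ denotes the support.

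Given $\delta$, put $\mu=\sum_C\big(1-\sum_{j\in C}\delta_j\big)_+\,\mu^C$. This vector lies in the cone, and $\mu_j\le1-\delta_j$ for all $j$. Nonnegativity of the $f_j$ and the subgradient inequalities give

$$
g(\delta)\ \ge\ \min_y\sum_j\mu_jf_j(y)\ \ge\ \mu\cdot b\ \ge\ g(0)-\sum_j\delta_j\sum_{C\ni j}\mu^C\!\cdot b .
$$

The coefficients of the $\delta_j$ sum to at most $g(0)\max_C|C|$. It remains to bound $|C|$.

By extremality, the linear dependences among the $\gamma_j$, $j\in C$, form a line. The edges carrying members of $C$ therefore form a connected subtree, since each component would give its own dependence. Let the top node of this subtree be at stage $\sigma\ge\tau$, and let $N_t$ be its number of nodes at stage $t$. Thus $N_\sigma=1$.

Fix $T$ with $\sigma\le T<H$, and partition $C$ into blocks. Each edge of the subtree ending at a stage at most $T$ gives one block, consisting of the members it carries. Each edge ending at stage $T+1$ gives one block, consisting of the members on it or below it.

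Form the sum of $\mu_j^C\gamma_j$ over each block. These sums vanish in the coordinates of every node of stage greater than $T$, because all members involving such a node lie in one block. The dependences among the block sums again form a line. Counting coordinates, we obtain

$$
N_{\sigma+1}+\dots+N_{T+1}\le1+\sum_{t=\sigma}^Tn_tN_t ,
$$

that is, $N_{T+1}\le n_\sigma+1+\sum_{t=\sigma+1}^T(n_t-1)N_t$. By regularity, $n_t\ge1$ for $\tau\le t<H$. Induction on $T$ now gives $N_{T+1}\le(n_\sigma+1)\,n_{\sigma+1}\cdots n_T$. Counting coordinates for $C$ itself,

$$
|C|\le1+\sum_{t=\sigma}^{H-1}n_tN_t\le(n_\sigma+1)\big(1+n_{\sigma+1}+\dots+n_{\sigma+1}\cdots n_{H-1}\big)=(n_\sigma+1)\,\eta_{\sigma+1}.
$$

For $\sigma=\tau$ this is the required bound. For $\sigma>\tau$, it is at most $2\eta_\sigma\le(n_\tau+1)\eta_{\tau+1}$ by (4). □

**Lemma 3.2** *Let the type be regular and let $\lambda\in\mathbb R^S_+$. Then the function $\Phi(\delta)=F\big((\lambda_s(1-\delta_s))_s\big)$ is $\eta$-stable.*

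*Proof* We may delete the scenarios of weight zero and assume $\lambda>0$. The proof has three steps.

(i) *Reduction to finite costs.* Replace each $\varphi_\ell$ by

$$
\varphi_\ell^M(\cdot)=\min_{x'}\{\varphi_\ell(x')+M\|\cdot-x'\|_1\}.
$$

This function is real-valued, polyhedral, convex, bounded below and at most $\varphi_\ell$. No value of $v$ increases.

For fixed binary variables, the new problem is an $\ell_1$-penalized linear program. If the linear program is feasible, the penalty is exact for large $M$. If not, the penalized value tends to $+\infty$ with $M$. There are finitely many binary choices, so for large $M$ the values $v(\lambda)$ and $w_1,\dots,w_S$ are unchanged. The new $\Phi$ is then a minorant of the old one with the same value at $0$. It suffices to treat the new costs.

(ii) *Stages $\tau,\dots,H$.* All states before stage $\tau$ are binary. For a node $\ell$ of stage less than $\tau$, let $J_\ell(b)$ be the least cost along the path from the root to $\ell$, including $\ell$, given $x^\ell=b$. For such a node other than the root, put

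$$
\psi_\ell(a,b)=J_{\ell^-}(a)+\varphi_\ell(a,b)-J_\ell(b)\ \ge0 .
$$

Let scenario $s$ pass through $\ell_1,\dots,\ell_H$. Its cost minus $w_s$ equals

$$
\sum_{t=2}^{\tau-1}\psi_{\ell_t}+\rho_s,\qquad\text{where}\quad \rho_s=J_{\ell_{\tau-1}}(x^{\ell_{\tau-1}})+\sum_{t=\tau}^H\varphi_{\ell_t}-w_s .
$$

The term $J$ is omitted if $\tau=1$. We have $\rho_s\ge0$, because $\rho_s+w_s$ is the cost of some sequence of decisions in scenario $s$.

For a node $\ell$ of stage $\tau$ and a state $a$ of its parent, let $V_\ell(a;\delta)$ be the minimum of $\sum_s\lambda_s(1-\delta_s)\rho_s$. Here the sum is over the scenarios through $\ell$, and the minimum is over the states at $\ell$ and below. We claim that $V_\ell(a;\cdot)$ is $\eta_\tau$-stable.

If $\tau=H$, it is a nonnegative multiple of one $1-\delta_s$, hence $1$-stable.

If $\tau<H$, fix also $z^\ell$. Then $\rho_s$ is a convex function of continuous states only. At a minimizer of $\rho_s$, choose subgradients of its summands that add up to zero, and subtract from each summand the corresponding supporting affine function. This writes $\rho_s$ as its minimum, which is nonnegative, plus nonnegative convex functions. Each of these involves only the states at the ends of one edge of the subtree rooted at $\ell$.

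Multiply these terms, including the constant, by $\lambda_s$, and apply Lemma 3.1 to the terms of all scenarios together. Give all terms of scenario $s$ the same $\delta_s$ and add their coefficients. The minimum for fixed $z^\ell$ is thus $(n_\tau+1)\eta_{\tau+1}$-stable. Minimizing over the $2^{d_\tau}$ values of $z^\ell$ gives the constant $\kappa_\tau\eta_{\tau+1}=\eta_\tau$, as claimed. If $\tau=1$, the lemma is proved.

(iii) *Stages $\tau-1,\dots,1$.* For a node $\ell$ of stage less than $\tau$, let $\omega^\ell$ have entries $\lambda_s/\lambda(\ell)$ for the scenarios through $\ell$, and zeros elsewhere. Define recursively

$$
U_\ell(b;\delta)=\sum_{j:\ j^-=\ell}V_j(b;\delta),\qquad V_\ell(a;\delta)=\min_b\big\{\lambda(\ell)(1-\omega^\ell\!\cdot\delta)\,\psi_\ell(a,b)+U_\ell(b;\delta)\big\},
$$

the second formula for $\ell$ other than the root. Then $\Phi(\delta)=\min_bU_{\rm root}(b;\delta)$.

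Say that a finite family $(g_a)$ of functions of $\delta$ has *property $P(\beta)$* if there are a number $m$ with $0\le m\le\min_ag_a(0)$, and nonnegative vectors $p$ and $e^a$ with $|p|\le\eta m$ and $|e^a|\le\beta$, such that

$$
g_a(\delta)\ge L-\big(p+(L-m)e^a\big)\cdot\delta\qquad\text{for all }a,\ \delta\text{ and }L\in[m,g_a(0)].\tag{6}
$$

This property is preserved when families with the same index set are added. To see this, add the numbers $m$ and the vectors $p$. Split the excess of $L$ over the new $m$ in proportion to the numbers $g_a(0)-m$ of the summands, and average their vectors $e^a$ with the same weights. If all these numbers vanish, take $e^a=0$.

We show by backward induction that $(V_\ell(a;\cdot))_a$ has property $P(\eta_t)$ at every stage $t$ with $2\le t\le\tau$. For $t=\tau$ this follows from step (ii) and (5), with $m=0$ and $p=0$.

Let $\ell$ be a node of stage $t<\tau$. By induction, $(U_\ell(b;\cdot))_b$ has property $P(\eta_{t+1})$, say with data $m'$, $p'$ and $e^b$. Let $b_0$ minimize $U_\ell(b;0)$ over the $\kappa_t$ states $b$, and put

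$$
m=U_\ell(b_0;0),\qquad p=p'+(m-m')\sum_be^b,\qquad e=\omega^\ell+\sum_{b\ne b_0}e^b .
$$

By (3) and (4), $\kappa_t\eta_{t+1}\le\eta$, and so $|p|\le\eta m$.

Suppose that $\ell$ is not the root. Then $|e|\le1+(\kappa_t-1)\eta_{t+1}=\eta_t$. Fix $a$, a level $L\in[m,V_\ell(a;0)]$ and a state $b$, and let $L_b=\min\{L,U_\ell(b;0)\}$. Then

$$
m\le L_b\le L,\qquad L_{b_0}=m,\qquad L-L_b\le\lambda(\ell)\psi_\ell(a,b).
$$

Using these relations, and (6) for $U_\ell$ at level $L_b$, we get

$$
\begin{aligned}
\lambda(\ell)(1-\omega^\ell\!\cdot\delta)\,\psi_\ell(a,b)&\ge L-L_b-(L-m)\,\omega^\ell\!\cdot\delta,\\
U_\ell(b;\delta)&\ge L_b-\Big(p+(L-m)\sum_{b'\ne b_0}e^{b'}\Big)\cdot\delta .
\end{aligned}
$$

Adding the two lines and minimizing over $b$ gives (6) for $V_\ell$, with $e^a=e$ for every $a$. This completes the induction.

At the root, (6) for $U_\ell$ at level $m$ gives $\Phi(\delta)\ge m-p\cdot\delta$. Since $m=\Phi(0)$ and $|p|\le\eta m$, the lemma follows. □

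### 3.2 The converse chain

For $\eta\le k\le K$, define the *Multistage eXtrapolated Group Subproblem* bound

$$
MXGS(k,R):=WS+\frac{\binom{K-1}{\eta-1}}{\binom{k-1}{\eta-1}}\,\big(MEGSO(k,R)-WS\big).\tag{7}
$$

**Theorem 3.1** *For every program of regular type, every reference set and every $1\le k<K$,*

$$
(k+1-\eta)\,G_{k+1}\le k\,G_k .\tag{8}
$$

*Consequently, if $K\ge\eta$,*

$$
RP=MXGS(K,R)\le MXGS(K-1,R)\le\dots\le MXGS(\eta,R).\tag{9}
$$

*Proof* Let $|\Psi|=k+1$. For $i\in\Psi$, let $\delta^i$ have entry $1$ at $i$, entry $\pi_i/\pi(\Psi)$ at each reference scenario, and zeros elsewhere. Multiplying $\lambda_\Psi$ entrywise by $1-\delta^i$ gives $\lambda_{\Psi\setminus\{i\}}$. Every entry of $\sum_i\delta^i$ is at most $1$. With the vector $p$ that Lemma 3.2 provides for $\lambda_\Psi$,

$$
\sum_{i\in\Psi}F(\lambda_{\Psi\setminus\{i\}})\ge(k+1)F(\lambda_\Psi)-|p|\ge(k+1-\eta)F(\lambda_\Psi).
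$$

Sum over $\Psi$. Each set of size $k$ occurs $K-k$ times on the left, so (2) gives

$$
(K-k)\binom{K-1}{k-1}G_k\ge(k+1-\eta)\binom{K-1}{k}G_{k+1}.
$$

This is (8), because $(K-k)\binom{K-1}{k-1}=k\binom{K-1}{k}$. For $k\ge\eta$, inequality (8) says that $G_k/\binom{k-1}{\eta-1}$ is nonincreasing in $k$, which is (9). □

The same argument applies to sampling. Let $E_N$ be the expected value of $v$ at the empirical distribution of $N$ independent scenarios drawn from $\pi$. Apply Lemma 3.2 to the vector of counts of $N+1$ draws, delete each draw in turn, and take expectations. For regular types this gives

$$
(N+1-\eta)(E_{N+1}-WS)\le N\,(E_N-WS),
$$

a converse to the monotonicity $E_N\le E_{N+1}$ of sample average bounds [13].

## 4 Worst-Case Examples

We now show that Theorem 3.1 is sharp for every regular type and has no analogue for any other type.

### 4.1 Regular types

Given a regular type, define a tree with $H$ stages, called the *skeleton*. A node of stage $t<H$ has $\kappa_t$ children if $t\in\{1,\tau\}$, and $\kappa_t-1$ children otherwise. Mark the leaves and all nodes of the second kind. By (3), exactly $\eta$ nodes are marked.

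**Lemma 4.1** *Partition $\mathscr K$ into nonempty sets $B_j$, one for each marked node $j$, and choose numbers $\alpha_j>0$. Let $D_j$ be the union of the sets $B_i$ over the marked nodes $i$ at or below $j$. There is a program of the given type such that*

$$
F(\lambda)=v(\lambda)=\min_j\ \alpha_j\,\lambda(D_j)\qquad\text{for all }\lambda\in\mathbb R^S_+ .
$$

*Proof* The program sends one unit of flow down the skeleton and pays wherever flow is lost.

For $t<H$, let $X_t$ be the set of states $(z,y)$ with $z$ binary, $y\ge0$ and $y_0:=1-\sum_{i\ge1}y_i\ge0$. List the convex functions

$$
\big(y_i-\|z-\bar z\|_1\big)_+,\qquad 0\le i\le n_t,\quad\bar z\in\{0,1\}^{d_t},
$$

as $f_{t,1},\dots,f_{t,\kappa_t}$. On $X_t$ they sum to $1$, and each of them takes the value $1$ somewhere.

If a node $\ell$ of stage $t$ is the $i$-th child of its parent, its *inflow* is $q_\ell=f_{t-1,i}(x^{\ell^-})$. The costs are as follows.

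- The root chooses a state in $X_1$ at no cost.
- A marked node $\ell$ of stage $t<H$ chooses a state in $X_t$. Its *loss* is $r_\ell=(q_\ell+f_{t,\kappa_t}(x^\ell)-1)_+$, and its cost is $\alpha_\ell r_\ell$.
- A leaf $\ell$ has loss $r_\ell=q_\ell$ and cost $\alpha_\ell r_\ell$.

If $1<\tau<H$, the nodes of stage $\tau$ remain to be described. Their parents have binary states, so their inflow is $0$ or $1$. With inflow $1$, such a node chooses a state in $X_\tau$ at no cost. With inflow $0$, it must take the *idle* state $z=0$, $y=(2,0,\dots,0)$, at cost $-M$. The parent's states are vertices of a cube, so the convex envelope of this prescription is a polyhedral cost with the prescribed values.

Also replace the cost of each child $\ell$ of such a node by $\max\{\alpha_\ell r_\ell,\ M(y_1^{\ell^-}-1)\}$. This changes nothing if the parent's state is in $X_\tau$. If the parent is idle and $M$ is large, the new cost equals $M$ and cancels the parent's cost. In that case we count the inflow and the loss of the child as $0$.

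At each node other than the root, the inflow is at most the loss, if any, plus the inflows of the children. The inflows of the root's children sum to $1$. Hence $\sum_jr_j\ge1$.

Conversely, fix a marked node $j$ and route the whole flow along the path to $j$. Let every marked inner node that is not a proper ancestor of $j$ choose a state with $f_{t,\kappa_t}=1$. Then $r_j=1$ and all other losses vanish.

We now attach the scenarios. Replace each leaf $j$ by identical siblings, one for each scenario of $B_j$. For a marked inner node $j$, let the scenarios of $B_j$ leave the skeleton at $j$ along new paths of zero cost. Let the reference scenarios leave it in the same way at the root.

Feasible decisions for a subset of the scenarios always extend to the whole tree, and the objective is $\sum_j\alpha_j\lambda(D_j)\,r_j$. This gives the formula for $v$. The root of the skeleton has at least two children, so every scenario lies outside some $D_j$. Hence $w_s=0$ for all $s$, and $F=v$. □

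**Theorem 4.1** *Fix a regular type and $R\ge1$.*

(i) *Let $K\ge\eta$ and $1\le k\le K$. Over all programs of this type with $R$ reference scenarios, $K$ free scenarios, arbitrary positive probabilities and $RP>WS$,*

$$
\inf\ \frac{MEGSO(k,R)-WS}{RP-WS}=\frac{\binom{k-1}{\eta-1}}{\binom{K-1}{\eta-1}} .
$$

*A single sequence of programs approaches the infimum for all $k$ at once.*

(ii) *If $\eta$ is replaced by any smaller real number, then (8) fails for some $K$, some $k$ and some program of this type with equiprobable scenarios.*

*Proof* (i) Theorems 2.1 and 3.1 give the inequality $\ge$. For the other inequality, fix a leaf $j^*$ of the skeleton. Let $B_{j^*}$ have $K-\eta+1$ elements, and let the other $\eta-1$ sets $B_j$ be singletons. If $j$ is at stage $t$, give each scenario of $B_j$ weight $\varepsilon^t$. Give the reference scenarios weight $1$, and normalize.

Let $\bar\pi_j$ be the probability of one scenario of $B_j$. Apply Lemma 4.1 with $\alpha_{j^*}=1/\bar\pi_{j^*}$ and $\alpha_j=K/\bar\pi_j$ for $j\ne j^*$. Then, as $\varepsilon\to0$,

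$$
\alpha_{j^*}\lambda_\Psi(D_{j^*})=|\Psi\cap B_{j^*}|,\qquad \alpha_j\lambda_\Psi(D_j)=K\,|\Psi\cap B_j|+O(\varepsilon)\quad(j\ne j^*).
$$

So for $|\Psi|=k$, the value $F(\lambda_\Psi)$ tends to $k-\eta+1$ if $\Psi$ contains all $B_j$ with $j\neq j^*$, and to $0$ otherwise. By (2), $G_k\to0$ for $k<\eta$. For $k\ge\eta$,

$$
G_k\ \longrightarrow\ (k-\eta+1)\,\frac{\binom{K-\eta+1}{k-\eta+1}}{\binom{K-1}{k-1}}=(K-\eta+1)\,\frac{\binom{k-1}{\eta-1}}{\binom{K-1}{\eta-1}} .
$$

Since $G_K\to K-\eta+1$, the claim follows.

(ii) For an integer $\nu\ge1$, let $|B_j|=\nu^{H-t}$ when $j$ is at stage $t$. Make all scenarios equiprobable and take $\alpha_j=1/\pi(D_j)$. Then $G_K=1$, and $F(\lambda_{\mathscr K\setminus\{i\}})=1-1/|D_j|$ for $i\in B_j$. By (2),

$$
(K-1)\,G_{K-1}=\Big(K-\sum_j\frac{|B_j|}{|D_j|}\Big)G_K .
$$

The sum tends to $\eta$ as $\nu\to\infty$. So no smaller constant is valid in (8) at $k=K-1$. □

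Part (i) shows that the multiplier in (7) cannot be reduced for any $K$, $k$ or $R$. It also shows that no finite multiplier gives an upper bound when $k<\eta\le K$.

### 4.2 The remaining types

**Theorem 4.2** *For every type that is not regular, every $K\ge2$, every $R\ge1$ and all positive probabilities, there is a program with*

$$
WS=MEGSO(1,R)=\dots=MEGSO(K-1,R)=0,\qquad RP=1 .
$$

*Proof* Let $t$ be the first stage after $\tau$ with $d_t\ge1$. Then $n_{t-1}\ge1$. Let the tree be a single path up to stage $t-1$, where it branches into all $S$ scenarios. We use one continuous state variable $y\in[1,K]$ of stage $t-1$ and one binary variable $z$ of stage $t$. All other state variables are fixed at $0$.

Number the free scenarios $1,\dots,K$. At stage $t$, scenario $i$ pays

$$
\pi_i^{-1}\max\{0,\ y-i+1-Kz,\ i+1-y-K(1-z)\}.
$$

All other costs are zero. The minimum over $z$ is $\pi_i^{-1}(1-|y-i|)_+$. The functions $(1-|y-i|)_+$ sum to $1$ on $[1,K]$, so $RP=1$. Any set of scenarios that omits a free scenario $i$ achieves cost $0$ at $y=i$. □

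## 5 Using the Bounds in Two-Stage Programs

The upper bound $MEGS(k,R)$ of [10] is the best objective value in (1) obtained by fixing the first stage at a solution of one of the level-$k$ group subproblems, or of the problem on $\mathscr R$ alone. Algorithm 1 of [10] increases $k$ until $MEGS(k,R)$ and $MEGSO(k,R)$ are close.

The bound (7) needs only $WS$ in addition to $MEGSO(k,R)$. It is weak when $K/k$ is large, but it is always finite. The bound $MEGS$ has no such guarantee, even when $\eta=3$.

**Proposition 5.1** *For every $K\ge2$, every $R\ge1$ and all positive probabilities, there is a feasible two-stage linear program with two first-stage variables, apart from slacks, such that $MEGS(k,R)=+\infty$ for all $1\le k<K$.*

*Proof* Put $\gamma_0=-\infty$, $\gamma_j=1-2^{-j}-2^{-K}$ for $1\le j<K$, and $\gamma_K=1$. Let $P_1=(0,K)$ and $P_{j+1}=P_j+(1,-\gamma_j)$ for $1\le j\le K$. The first-stage decision $y$ ranges over the convex polygon with vertices $P_1,\dots,P_{K+1}$. On this polygon, $\theta y_1+y_2$ has the unique maximizer $P_j$ when $\gamma_{j-1}<\theta<\gamma_j$, and $y_1$ has the unique maximizer $P_{K+1}$.

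Number the free scenarios $1,\dots,K$.

- Scenario $j<K$ pays $-2^{-j}y_1/\pi_j$ and imposes a linear inequality that cuts off $P_j$ and no other vertex.
- Scenario $K$ pays $-y_2/\pi_K$ and cuts off $P_{K+1}$ and no other vertex.
- Each reference scenario pays $-2^{-K-1}y_1$.

The vertex $P_K$ is feasible for all scenarios.

Let $\Psi$ be a nonempty proper subset of $\mathscr K$. If $K\notin\Psi$, its subproblem maximizes $y_1$, as does the problem on $\mathscr R$ alone. The unique solution $P_{K+1}$ is infeasible for scenario $K$.

If $K\in\Psi$, let $j$ be the smallest index not in $\Psi$. The subproblem maximizes $\theta y_1+y_2$, where

$$
\gamma_{j-1}<1-2^{1-j}\le\theta\le1-2^{-j}-2^{1-K}+2^{-K-1}<\gamma_j .
$$

Its unique solution $P_j$ is infeasible for scenario $j$. □

The lower bounds can also certify optimality without any feasible solution being known.

**Proposition 5.2** *Let $H=2$, let the type be regular, and let $k\ge1$ and $\max\{k+2,\eta\}\le m\le K$. If $MEGSO(k,R)=MEGSO(m,R)$, then both equal $RP$.*

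*Proof* Let $u_s(x)\in\mathbb R\cup\{+\infty\}$ be the least total cost of scenario $s$ given the first-stage state $x$. For $i\in\mathscr K$ put

$$
g_i=\pi_iu_i+\frac{\pi_i}{\pi(\mathscr K)}\sum_{r\in\mathscr R}\pi_ru_r .
$$

Then $v(\lambda_\Psi)=\min_x\sum_{i\in\Psi}g_i(x)$. By regularity, each $g_i$ is convex in $y$ for fixed $z$.

Call $Y\subseteq\mathscr K$ *coherent* if a single state is optimal for all its subsets of size $k$. For $|Y|=m$ we have

$$
\binom{m-1}{k-1}\,v(\lambda_Y)\ge\sum_{\Psi\subseteq Y,\ |\Psi|=k}v(\lambda_\Psi),
$$

with equality exactly when $Y$ is coherent. Summing over $Y$ shows that $MEGSO(m,R)=MEGSO(k,R)$ if and only if all sets of size $m$ are coherent. It therefore suffices to show that coherence passes from size $m$ to size $m+1$.

Let $|Y|=m+1$, and let $x^j$ witness the coherence of $Y\setminus\{j\}$. For $j\ne l$, the vectors $(g_i(x^j))_i$ and $(g_i(x^l))_i$ have the same finite sum over every $k$-subset of $Y\setminus\{j,l\}$. This set has more than $k$ elements, so the two vectors agree on it. Hence $\theta_i:=g_i(x^j)$ does not depend on $j\ne i$.

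Any $m$ of the sets $\{x:g_i(x)\le\theta_i\}$, $i\in Y$, contain a common point $x^j$. Suppose that all $m+1$ have no common point. For each value of $z$, Helly's theorem then gives at most $n_1+1$ of them with no common point having that value of $z$. Together these are at most $\eta\le m$ sets with empty intersection, a contradiction. A common point of all the sets witnesses the coherence of $Y$. □

Equality at two consecutive levels is not enough. Take $K=4$, $y\in[0,1]$, $g_1=g_2=y$ and $g_3=g_4=1-y$. Then $\eta=2$ and $MEGSO(2,R)=MEGSO(3,R)=4/3$, while $RP=2$.

## 6 Conclusions

For feasible mixed-binary linear programs with bounded variables, the monotonicity of $MEGSO(k,R)$ in $k$ has a converse of the form (8) exactly for the regular types. The best constant is given by (3), whatever the number of reference scenarios. For these types, the values that give the lower bounds also give a monotonic chain of upper bounds from level $\eta$ on, with optimal multipliers.

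Two questions remain open. Bounded general integer variables can be written in binary, and Theorem 3.1 applies if the resulting type is regular, but we do not claim that its constant is then sharp. For equiprobable scenarios we have determined the best constant in (8), but not the exact worst-case ratio for each fixed $K$ and $k$.
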